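\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem,hyperref}

\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathscr{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{When Does Investment Herding Crowd Out Consumption?\\ Adapted Decisions and Non-Exponential Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A household that imitates another household's portfolio also changes its own consumption. For exponential utilities and deterministic decisions, Wang and Zhao showed that such investment herding lowers consumption by the same amount at every time. In this work, we study the effect when decisions may react to the market. The leader has exponential utilities, the follower has smooth utilities on the real line with risk tolerances bounded above and away from zero, and consumption is unconstrained in sign. We derive an exact formula for the effect on initial consumption. Among followers whose risk tolerances have limits at $-\infty$, we prove that initial crowding-out holds for all leaders and initial funds if and only if the follower's utilities are exponential. For a non-exponential follower with decreasing absolute risk aversion, a bolder leader always lowers initial consumption, whereas weak herding on a more cautious leader raises it. For an exponential follower and every positive herd coefficient, the expected loss of consumption grows over time under a more cautious leader. Under a bolder leader it changes sign exactly once, and herding raises expected consumption thereafter. For exponential followers, the constant gap of Wang and Zhao persists for certainty equivalents, under any penalty on investment for which an optimum exists.
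\end{abstract}

\section{Introduction}
\label{sec:intro}
A household pays for its investment and its consumption out of one budget, so a distortion of the first decision is passed on to the second. One such distortion is \textit{investment herding}, the tendency to copy the portfolios of others \cite{scharfstein}. If herding makes the household consume less, we speak of a \textit{crowding-out effect}, and if it makes the household consume more, of a \textit{crowding-in effect}. A policy that discourages herding in order to support consumption presupposes the first, so it matters which of the two occurs.

Several studies treat herding as an optimal control problem. The work in \cite{wz-ccc} adds to the Merton problem \cite{merton} a penalty on the distance between a follower's and a leader's investments. The work in \cite{wz-mutual} extends this model to mutual influence. The work in \cite{wz-mech} studies its regulation, and observes that following a less risk-averse leader raises the expected terminal fund. None of these models has consumption. The closest work is that of Wang and Zhao \cite{wz}, who include consumption and prove that herding reduces it by a nonnegative constant \cite[Theorems 2 and 3]{wz}. Their utilities are exponential, and their variational argument treats the decisions as deterministic functions of time. The household therefore cannot spend more after a gain or less after a loss.

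The theory of saving suggests that both restrictions matter. The work in \cite{caballero} shows that risk tilts the expected consumption path of a household with exponential utility. The work in \cite{gollier} shows that whether a new asset market raises or lowers saving depends on the shape of marginal utility. We are not aware of a study of either mechanism under a herding penalty.

In this work, we solve the model of \cite{wz} over adapted decisions, for followers with smooth utilities whose risk tolerances are bounded above and away from zero. We obtain three groups of results.
\begin{itemize}[leftmargin=*]
\item \textbf{Initial consumption.} Theorem~\ref{thm:formula} splits the effect into a nonnegative quadratic term, like that of \cite{wz}, and a wealth effect of either sign. Theorem~\ref{thm:sign} gives conditions for each sign under monotone risk aversion. Theorem~\ref{thm:iff} shows that, if the risk tolerances have limits at $-\infty$, crowding-out for all leaders and funds characterizes exponential utilities.
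\item \textbf{Later consumption.} For an exponential follower, Theorem~\ref{thm:time} shows that a more cautious leader crowds out expected consumption at all times, while under a bolder leader the effect reverses before the horizon. This holds for every positive herd coefficient. Theorem~\ref{thm:param} gives explicit formulas for weak and strong herding.
\item \textbf{Certainty equivalents.} For an exponential follower, Theorem~\ref{thm:ce} proves a constant gap in certainty-equivalent consumption for any penalty on investment, whenever optima exist. It contains \cite[Theorem 3]{wz} as a special case.
\end{itemize}

Our tools are classical. Marginal utility serves as the state variable, as in \cite{kls,coxhuang}, and the optimality conditions are decoupled by a quasilinear equation, as in \cite{mpy}. Comparison arguments for the risk tolerance in the Merton problem appear in \cite{xia,kz}, and the inheritance of monotone risk aversion in that problem is known, see \cite{bmz}.

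Section~\ref{sec:problem} states the problem, and Section~\ref{sec:solution} constructs the optimal decisions. Section~\ref{sec:effect} contains the results on crowding-out. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes.

\section{Problem Definition}
\label{sec:problem}
We use the market of \cite{wz}, with interest rate $r>0$, excess return rate $v>0$, volatility $\sigma>0$ and horizon $\T=[0,T]$. The filtration is the augmented filtration of a Brownian motion $B$ under $\PP$. Household $\mathsf{H}_1$ follows household $\mathsf{H}_2$. If $\mathsf{H}_i$ holds the amount $I_i$ in the risky asset and consumes at rate $C_i$, its fund obeys
\begin{equation}
\mathrm{d}X_i=(rX_i+vI_i-C_i)\dif t+\sigma I_i\dif B,\qquad X_i(0)=x_i\in\R.
\label{eq:fund}
\end{equation}
A pair $(I_i,C_i)$ is \textit{admissible} if it is progressively measurable and $\E\int_\T(I_i^2+C_i^2)\dif t<\infty$. We place no sign constraint on either decision. Positive consumption is assumed in \cite{wz}, but it is not imposed as a constraint in the solution there. Table~\ref{tab:notation} lists the main symbols.

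\begin{table}[t]
\centering
\caption{Notations}
\label{tab:notation}
\begin{tabular}{c|l}
\toprule
\textbf{Notation}&\textbf{Meaning}\\
\midrule
$\lambda=v/\sigma$&Market price of risk\\
$a(t)=\e^{r(T-t)}$&Compounding factor\\
$\kappa(t)=\sigma^{-2}\e^{(\rho-2)r(T-t)}$&Weight of the deviation\\
$\rho,\ \gamma_i,\ \theta$&Decay, consumption weight and herd coefficients\\
$\tau_\phi,\ \tau_\psi$&Risk tolerances of $\mathsf{H}_1$'s two utilities\\
$h_i$&Total risk tolerance of an exponential household\\
$m,\ \bar m$&$\mathsf{H}_1$'s total risk tolerance with and without herding\\
$Y=\e^Z,\ q$&$\mathsf{H}_1$'s marginal utility and its volatility\\
$\CC(t)$&Crowding-out consumption\\
\bottomrule
\end{tabular}
\end{table}

We write $\Q$ for the pricing measure, $\mathrm{d}\Q/\mathrm{d}\PP=\e^{-\lambda B(T)-\lambda^2T/2}$. Under $\Q$, the process $B^\Q(t)=B(t)+\lambda t$ is a Brownian motion.

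\subsection{The Problem of the Leading Household}
Given positive constants $\alpha_2,\beta_2,\gamma_2,\rho$, the leader maximizes
\[
\E\Big[-\frac{1}{\alpha_2}\e^{-\alpha_2X_2(T)}-\frac{\gamma_2}{\beta_2}\int_\T\e^{-\rho rt-\beta_2C_2(t)}\dif t\Big].
\]
As recalled in Theorem~\ref{thm:rational}, its optimal investment is
\begin{equation}
\bar I_2(t)=\frac{\lambda h_2(t)}{\sigma a(t)},\qquad\text{where}\quad h_i(t):=\frac1{\alpha_i}+\frac1{\beta_i}\int_t^Ta(s)\dif s.
\label{eq:leader}
\end{equation}
We also allow $\beta_2=\infty$ in \eqref{eq:leader}, which gives the leader's investment in \cite{wz}.

\subsection{The Problem of the Following Household}
The follower has a fund utility $\phi$ and a consumption utility $\psi$. The following assumption is in force throughout.

\medskip
\noindent\textbf{Assumption A.} The functions $\phi,\psi:\R\to\R$ are smooth, with positive first and negative second derivatives. The \textit{risk tolerances} $\tau_\phi=-\phi'/\phi''$ and $\tau_\psi=-\psi'/\psi''$ are bounded above and away from zero, and each of their derivatives is bounded.

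\medskip
Under Assumption A, $\phi$ and $\psi$ are bounded above, and their derivatives map $\R$ onto $(0,\infty)$. Given $\gamma_1>0$ and a herd coefficient $\theta\geqslant0$, the follower maximizes
\begin{equation}
J(I_1,C_1)=\bar J(I_1,C_1)-\theta D(I_1)
\label{eq:problem}
\end{equation}
over all admissible pairs, where
\[
\bar J=\E\Big[\phi(X_1(T))+\gamma_1\int_\T\e^{-\rho rt}\psi(C_1(t))\dif t\Big],\qquad
D=\frac12\E\int_\T\e^{\rho r(T-t)}(I_1-\bar I_2)^2\dif t.
\]
We denote the optimal value by $V_\theta(x_1)$. In the variables $W=aX_1$ and $\pi=\sigma aI_1$,
\begin{equation}
\mathrm{d}W=\pi(\lambda\dif t+\mathrm{d}B)-aC_1\dif t,\qquad D=\frac12\E\int_\T\kappa(\pi-\lambda h_2)^2\dif t.
\label{eq:W}
\end{equation}

We call $\mathsf{H}_1$ \textit{exponential} if $\tau_\phi\equiv1/\alpha_1$ and $\tau_\psi\equiv1/\beta_1$ are constant. After rescaling $\gamma_1$ and $\theta$, we then take $\phi(x)=-\e^{-\alpha_1x}/\alpha_1$ and $\psi(x)=-\e^{-\beta_1x}/\beta_1$, as in \cite{wz}. We say that $\mathsf{H}_1$ has \textit{decreasing absolute risk aversion} (DARA) if both risk tolerances are nondecreasing, and \textit{increasing absolute risk aversion} (IARA) if both are nonincreasing.

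The leader is \textit{bolder} than the follower if $\tau_\phi\leqslant1/\alpha_2$ and $\tau_\psi\leqslant1/\beta_2$ on $\R$. It is \textit{more cautious} if both inequalities are reversed. Both terms exclude the case in which the two inequalities are identities.

\section{The Solutions of the Adapted Investment and Consumption Problems}
\label{sec:solution}
We express the decisions through the logarithm $z$ of marginal utility. Define $F$ and $G$ by
\begin{equation}
\phi'(F(z))=\e^z,\qquad\gamma_1\e^{-\rho rt}\psi'(G(t,z))=a(t)\e^z,
\label{eq:FG}
\end{equation}
and put
\[
\mu(z):=-F'(z)=\tau_\phi(F(z)),\qquad\nu(t,z):=-a(t)G_z(t,z)=a(t)\tau_\psi(G(t,z)).
\]
The functions $\mu$ and $\nu$ are bounded above and away from zero, and each of their derivatives is bounded.

\subsection{The Rational Decisions of the Two Households}
The \textit{rational decisions} are the optimal decisions for $\theta=0$. They are classical \cite{merton,kls,coxhuang}, and we record them in the form needed below. With $\zeta(s)=\lambda B(s)+\lambda^2s/2$, let
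\begin{equation}
\bar m(t,z):=\E\Big[\mu(z+\zeta(T-t))+\int_t^T\nu(s,z+\zeta(s-t))\dif s\Big].
\label{eq:mbar}
\end{equation}
Each $z$-derivative of $\bar m$ is bounded.

\begin{theorem}\label{thm:rational}
The rational decisions of $\mathsf{H}_1$ are
\[
\bar I_1(t)=\frac{\lambda\bar m(t,\bar Z(t))}{\sigma a(t)},\qquad\bar C_1(t)=G(t,\bar Z(t)),\qquad\bar Z(t)=z_0-\lambda B(t)-\frac{\lambda^2t}2,
\]
where $x_1\mapsto z_0$ is a decreasing bijection of $\R$. If $\mathsf{H}_1$ is exponential, then $\bar m=h_1$. Likewise, the leader's optimal investment is \eqref{eq:leader}.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:optimal} below with $\theta=0$. Then $q=\lambda$, and \eqref{eq:pde} reads $m_t+\frac{\lambda^2}2(m_{zz}+m_z)+\nu=0$. The Feynman--Kac formula gives $m=\bar m$. For exponential utilities, $\mu=1/\alpha_i$ and $\nu=a/\beta_i$.
\end{proof}

\subsection{The Optimal Decisions under Herding}
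For $p>0$, define
\[
\omega(t,z,p):=\frac{\theta\kappa p}{\e^z+\theta\kappa p},\qquad
\hat q(t,z,p):=\lambda\,\frac{\e^z+\theta\kappa h_2}{\e^z+\theta\kappa p}=\lambda\Big(1-\omega+\omega\frac{h_2}p\Big).
\]
The follower's total risk tolerance will be a solution $m(t,z)$ of
\begin{equation}
m_t+H_z+\nu=0,\quad m(T,\cdot)=\mu,\qquad
H:=\frac{q^2}2m_z+\Big(\lambda q-\frac{q^2}2\Big)m,\quad q:=\hat q(t,z,m).
\label{eq:pde}
\end{equation}
Let $C_b^{1,2}$ be the space of functions $u$ on $\T\times\R$ for which $u,u_t,u_z,u_{zz}$ are bounded and continuous. We use two standard facts, stated in reversed time.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \textit{Existence} \cite[Chapter V, Theorem 8.1]{lsu}. Let $A,b,c$ be smooth bounded functions on $\T\times\R^2$ with bounded derivatives of each order, and let $\inf A>0$. Then the equation
$u_t+(A(t,z,u)u_z)_z+b(t,z,u)u_z+c(t,z,u)=0$, with $u(T,\cdot)=\mu$, has a solution in $C_b^{1,2}$.
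\item \textit{Maximum principle} \cite[Chapter 2]{friedman}. Let $A,b,c$ be bounded and continuous on $\T\times\R$, with $\inf A>0$. Let $u\in C^{1,2}$ be bounded below, with $u_t+Au_{zz}+bu_z+cu\leqslant0$ and $u(T,\cdot)\geqslant0$. Then $u\geqslant0$. If $u$ vanishes at a point with time coordinate $t_0<T$, then $u\equiv0$ on $[t_0,T]\times\R$.
\end{enumerate}

\begin{lemma}\label{lem:pde}
For each $\theta\geqslant0$, equation \eqref{eq:pde} has a solution $m\in C_b^{1,2}$ such that $m$ and $q$ lie between positive constants that do not depend on $\theta$. It satisfies
\begin{equation}
\LL m+R+\nu=0,\qquad R=\lambda^2\omega^2(1-\omega)\frac{(m-h_2)^2}m\geqslant0.
\label{eq:nondiv}
\end{equation}
Here $\omega$ is evaluated at $p=m$, and $\LL=\partial_t+\frac12q^2\partial_{zz}+b\,\partial_z$ for a bounded continuous function $b$.
\end{lemma}

\begin{proof}
Let $\Phi(t,z,p)=(\lambda\hat q-\hat q^2/2)p$. Since $\hat q_z=(1-\omega)(\lambda-\hat q)$ and $\lambda-\hat q=\lambda\omega(p-h_2)/p$, we have
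\[
\Phi_z=p(\lambda-\hat q)\hat q_z=\lambda^2\omega^2(1-\omega)(p-h_2)^2/p.
\]
Thus \eqref{eq:pde} is the equation
\begin{equation}
m_t+\big(\tfrac12\hat q^2m_z\big)_z+\Phi_pm_z+\Phi_z+\nu=0,
\label{eq:div}
\end{equation}
with $\hat q,\Phi_p,\Phi_z$ evaluated at $p=m$. This is \eqref{eq:nondiv} with $b=qq_z+\Phi_p$.

Put
\[
m_-=\inf\mu,\qquad L=\lambda^2\Big(1+\frac{\max h_2}{m_-}\Big)^2,\qquad M(t)=\e^{L(T-t)}\big(\sup\mu+(T-t)\sup\nu\big),
\]
and $m_+=M(0)$. For $p\geqslant m_-$ we have $0\leqslant\Phi_z\leqslant Lp$. Choose a smooth $\chi:\R\to[m_-/2,2m_+]$ with bounded derivatives, such that $\chi(p)=p$ on $[m_-,m_+]$ and $m_-\leqslant\chi(p)\leqslant p$ for $p\geqslant m_-$.

Evaluate $\hat q,\Phi_p,\Phi_z$ in \eqref{eq:div} at $p=\chi(m)$ instead of $p=m$. For $\theta>0$, $\omega$ is a logistic function of $\ln(\theta\kappa p)-z$, and for $\theta=0$ it vanishes. Hence (F1) applies and gives a solution $m\in C_b^{1,2}$ of the modified equation.

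Let $\LL$ be the corresponding linear operator. Then $\LL(m-m_-)\leqslant0$, so $m\geqslant m_-$ by (F2). Consequently $\Phi_z(t,z,\chi(m))\leqslant Lm$, and
\[
(\LL+L)(M-m)\leqslant M'+LM+\nu\leqslant0.
\]
By (F2), $m\leqslant M\leqslant m_+$. Therefore $\chi(m)=m$, and $m$ solves \eqref{eq:pde}. Finally, $q$ lies between $\lambda$ and $\lambda h_2/m$.
\end{proof}

Fix any solution as in Lemma~\ref{lem:pde}, and define
\begin{equation}
w(t,z):=F(z)+\int_t^T[a(s)G(s,z)-H(s,z)]\dif s.
\label{eq:w}
\end{equation}
By \eqref{eq:pde}, $w_z=-\mu+\int_t^Tm_t(s,z)\dif s=-m$. Since $w_t=H-aG$, we obtain
\begin{equation}
w_t+\frac{q^2}2w_{zz}+\Big(\lambda q-\frac{q^2}2\Big)w_z+aG=0,\qquad w(T,\cdot)=F.
\label{eq:wpde}
\end{equation}
The function $w(0,\cdot)$ is a decreasing bijection of $\R$. Let $z_\theta$ solve $w(0,z_\theta)=a(0)x_1$. As $q$ is bounded and Lipschitz in $z$, the equation
\begin{equation}
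\mathrm{d}Z=-q(t,Z)\dif B-\tfrac12q(t,Z)^2\dif t,\qquad Z(0)=z_\theta,
\label{eq:Z}
\end{equation}
has a unique strong solution. The process $Y=\e^Z$ is a martingale with finite moments of all real orders.

\begin{theorem}\label{thm:optimal}
For each $\theta\geqslant0$, problem \eqref{eq:problem} has a unique optimal pair, up to null sets. It is
\[
I_1^*(t)=\frac{(mq)(t,Z(t))}{\sigma a(t)},\qquad C_1^*(t)=G(t,Z(t)).
\]
The terminal fund is $F(Z(T))$, and $V_\theta'(x_1)=a(0)\e^{z_\theta}$.
\end{theorem}

\begin{proof}
The pair is admissible, because $\pi^*=mq$ is bounded and $G$ grows linearly. It\^o's formula and \eqref{eq:wpde} give
\[
\mathrm{d}w(t,Z)=mq(\lambda\dif t+\mathrm{d}B)-aG\dif t.
\]
Hence $W^*=w(t,Z)$ and $W^*(T)=F(Z(T))$. The value $J^*$ of this pair is finite, since $|\phi(F(z))|$ and $|\psi(G(t,z))|$ are bounded by a multiple of $1+\e^z$. By \eqref{eq:FG} and the definition of $\hat q$,
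\[
\phi'(W^*(T))=Y(T),\qquad\gamma_1\e^{-\rho rt}\psi'(C_1^*)=aY,\qquad\theta\kappa(\pi^*-\lambda h_2)=Y(\lambda-q).
\]

Take any admissible pair, started from any fund $x$, and let $\Delta$ denote its difference from the starred pair. Concavity gives
\[
J-J^*\leqslant\E\Big[Y(T)\Delta W(T)+\int_\T Y\big(a\Delta C-(\lambda-q)\Delta\pi\big)\dif t\Big].
\]
On the other hand,
\[
\mathrm{d}(Y\Delta W)=Y\big((\lambda-q)\Delta\pi-a\Delta C\big)\dif t+Y(\Delta\pi-q\Delta W)\dif B.
\]
The stochastic integral is a martingale by the Burkholder--Davis--Gundy inequality, because $\sup_tY(t)\in L^2(\PP)$ and $\Delta\pi-q\Delta W\in L^2(\PP\otimes\mathrm{d}t)$. Therefore
\begin{equation}
J-J^*\leqslant a(0)\e^{z_\theta}(x-x_1).
\label{eq:super}
\end{equation}

Taking $x=x_1$ proves optimality. By strict concavity, equality forces $\Delta C=0$ and $\Delta W(T)=0$. Then $\Delta W=\int\Delta\pi\dif B^\Q$ is a $\Q$-martingale that ends at zero, so $\Delta\pi=0$. Finally, \eqref{eq:super} says that $a(0)\e^{z_\theta}$ is a supergradient of $V_\theta$ at $x_1$. It is continuous in $x_1$, so it is the derivative.
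\end{proof}

\subsection{Comparison of the Rational and Optimal Decisions}
Since $q>0$, optimal consumption is random. Every deterministic plan, including that of \cite{wz}, is therefore strictly suboptimal among adapted plans.

Herding changes the volatility of marginal utility from $\lambda$ to $q$, where
\begin{equation}
q-\lambda=\frac{\lambda\theta\kappa(h_2-m)}{\e^z+\theta\kappa m},\qquad\pi^*=\lambda\big[(1-\omega)m+\omega h_2\big].
\label{eq:gap}
\end{equation}
The next lemma determines the direction of this change.

\begin{lemma}\label{lem:compare}
The following hold on $[0,T)\times\R$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $\theta\geqslant0$, $m<h_2$ if the leader is bolder, and $m>h_2$ if it is more cautious.
\item If $\mathsf{H}_1$ is exponential, $h_1\not\equiv h_2$ and $\theta>0$, then $m>h_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u=h_2-m$. By \eqref{eq:nondiv}, $R=cu$ for a bounded continuous $c$, and
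\[
\LL u-cu=a\big(\tau_\psi(G)-1/\beta_2\big),\qquad u(T,\cdot)=1/\alpha_2-\tau_\phi(F).
\]
For a bolder leader, (F2) gives $u\geqslant0$. A zero at a time $t_0<T$ would force $u\equiv0$ after $t_0$. Since $F$ and $G(t,\cdot)$ are onto, we would have $\tau_\phi\equiv1/\alpha_2$ and $\tau_\psi\equiv1/\beta_2$, which is excluded. For a more cautious leader, apply the same argument to $-u$.

(b) Here $\LL(m-h_1)=-R\leqslant0$ and $m(T,\cdot)=h_1(T)$, so $m\geqslant h_1$. Equality at a time $t_0<T$ would force $m\equiv h_1$ and $R\equiv0$ after $t_0$. As $0<\omega<1$, this gives $h_1=h_2$ on $[t_0,T]$, and then on $\T$ by \eqref{eq:leader}.
\end{proof}

\section{The Crowding-Out and Crowding-In Effects of Investment Herding}
\label{sec:effect}
We define the \textit{crowding-out consumption} at time $t$ as
\[
\CC(t):=\E\big[\bar C_1(t)-C_1^*(t)\big].
\]
For deterministic decisions this is the quantity studied in \cite{wz}. At $t=0$ both consumption rates are nonrandom.

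\subsection{The Initial Crowding-Out Consumption}
\begin{theorem}\label{thm:formula}
At time $0$, the herding household consumes exactly what it would consume without herding from the fund $x_1-\e^{-rT}\Gamma$, where
\begin{equation}
\Gamma=\E^\Q\int_\T S(t,Z(t))\dif t,\qquad S:=\frac{\bar m}2(q-\lambda)^2-\frac{\bar m_z}2(q^2-\lambda^2).
\label{eq:Gamma}
\end{equation}
The numbers $\CC(0)$, $\Gamma$ and $z_\theta-z_0$ have the same sign.
\end{theorem}

\begin{proof}
Let $\bar w$ be the function \eqref{eq:w} for $\theta=0$, and let $f=w-\bar w$. Under $\Q$, the process $(t,Z)$ has generator $\mathcal{A}=\partial_t+\frac12q^2\partial_{zz}+(\lambda q-\frac12q^2)\partial_z$. Equation \eqref{eq:wpde} gives $\mathcal{A}w=-aG$. The same equation for $\theta=0$, together with $\bar w_z=-\bar m$, gives
\[
\mathcal{A}\bar w=-aG+\frac{q^2-\lambda^2}2\bar w_{zz}-\frac{(q-\lambda)^2}2\bar w_z=-aG+S.
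\]
Thus $\mathcal{A}f=-S$ and $f(T,\cdot)=0$. By It\^o's formula,
\begin{equation}
f(0,z_\theta)=\int_\T S(t,Z)\dif t-\int_\T[q(m-\bar m)](t,Z)\dif B^\Q.
\label{eq:path}
\end{equation}
Both integrands are bounded, so $f(0,z_\theta)=\Gamma$. Hence $\bar w(0,z_\theta)=a(0)x_1-\Gamma$, which is the first claim. Since $\bar w(0,z_0)=a(0)x_1$, we also have
\begin{equation}
\Gamma=\int_{z_0}^{z_\theta}\bar m(0,z)\dif z,\qquad\CC(0)=\int_{z_0}^{z_\theta}\tau_\psi(G(0,z))\dif z.
\label{eq:signs}
\end{equation}
This proves the second claim.
\end{proof}

The first term of $S$ is the cost of bearing the wrong amount of risk, and it is the counterpart of the quadratic formula in \cite{wz}. The second is a wealth effect: saving changes the portfolio that the household would like to hold, and so changes its distance from the leader. This term vanishes for exponential utilities. It is linear in $q-\lambda$ to leading order, and the next lemma lets us evaluate it for weak herding.

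\begin{lemma}\label{lem:weak}
The number $z_\theta$ and each moment $\E Y(t)^p$, $p\in\R$, are bounded uniformly in $\theta\geqslant0$ and $t\in\T$. Let $\bar Y=\e^{\bar Z}$ and
\[
\delta(t):=\lambda\kappa(t)\,\frac{h_2(t)-\bar m(t,\bar Z(t))}{\bar Y(t)}.
\]
As $\theta\to0$, we have $q(t,Z)-\lambda=O(\theta)$ in $L^p(\PP\otimes\mathrm{d}t)$ for each $p\in[1,\infty)$, and
\begin{equation}
q(t,Z)-\lambda=\theta\delta+O(\theta^2)\quad\text{in }L^{3/2}(\PP\otimes\mathrm{d}t).
\label{eq:qexp}
\end{equation}
Moreover, $\Gamma=\theta\Lambda+O(\theta^2)$, where
\begin{equation}
\Lambda=\lambda^2\e^{-z_0}\,\E\int_\T\kappa(t)\big[(\bar m-h_2)\bar m_z\big](t,\bar Z(t))\dif t.
\label{eq:Lambda}
\end{equation}
\end{lemma}

\begin{proof}
Let $K$ denote constants independent of $\theta$. By Lemma~\ref{lem:pde}, $q\leqslant K$ and $|S|\leqslant K$. So $z_\theta$ is bounded by \eqref{eq:signs}, and the moment bounds follow from \eqref{eq:Z}. The density $\mathrm{d}\Q/\mathrm{d}\PP$ and its inverse have all moments, so H\"older's inequality lets us change measure at an arbitrarily small loss in the exponent.

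By \eqref{eq:gap}, $|q(t,Z)-\lambda|\leqslant K\theta/Y$, which is the first estimate. As $|S|\leqslant K|q-\lambda|$, we get $\Gamma=O(\theta)$ and $z_\theta-z_0=O(\theta)$. Equation \eqref{eq:Z} then gives $Z-\bar Z=O(\theta)$ in each $L^p(\PP\otimes\mathrm{d}t)$.

Next, the It\^o isometry in \eqref{eq:path} yields
\[
\E^\Q\int_\T[q(m-\bar m)]^2(t,Z)\dif t\leqslant\E^\Q\Big(\int_\T S(t,Z)\dif t\Big)^2=O(\theta^2).
\]
Since $q$ is uniformly bounded away from zero, $(m-\bar m)(t,Z)=O(\theta)$ in $L^2(\Q\otimes\mathrm{d}t)$. From \eqref{eq:gap} and the Lipschitz continuity of $\bar m$,
\[
|q(t,Z)-\lambda-\theta\delta|\leqslant K\theta\big(|m-\bar m|(t,Z)+|Z-\bar Z|+\theta\big)\big(1+Y^{-2}+\bar Y^{-2}\big).
\]
H\"older's inequality now gives \eqref{eq:qexp}.

Finally, $|S+\lambda\bar m_z(q-\lambda)|\leqslant K(q-\lambda)^2$, and $\bar m_z$ is Lipschitz in $z$. Hence
\[
\Gamma=-\theta\lambda\,\E^\Q\int_\T\bar m_z(t,\bar Z)\,\delta\dif t+O(\theta^2).
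\]
The density of $\Q$ up to time $t$ is $\e^{-z_0}\bar Y(t)$, which gives \eqref{eq:Lambda}.
\end{proof}

\begin{theorem}\label{thm:sign}
Fix any initial fund $x_1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that $\mathsf{H}_1$ has DARA and the leader is bolder, or that $\mathsf{H}_1$ has IARA and the leader is more cautious. Then $\CC(0)>0$ for every $\theta>0$.
\item Suppose that $\mathsf{H}_1$ has DARA and the leader is more cautious, or that $\mathsf{H}_1$ has IARA and the leader is bolder. If $\mathsf{H}_1$ is not exponential, then $\CC(0)<0$ for all sufficiently small $\theta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\mu'=-(\tau_\phi'\tau_\phi)(F)$ and $\nu_z=-a(\tau_\psi'\tau_\psi)(G)$. By \eqref{eq:mbar}, $\bar m_z\leqslant0$ under DARA and $\bar m_z\geqslant0$ under IARA. If $\mathsf{H}_1$ is not exponential, these inequalities are strict for $t<T$, because Gaussian laws have full support.

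(a) By Lemma~\ref{lem:compare}(a) and \eqref{eq:gap}, for $t<T$ we have $q>\lambda$ under a bolder leader and $0<q<\lambda$ under a more cautious one. In both cases the first term of $S$ is positive and the second is nonnegative. So $\Gamma>0$.

(b) Lemma~\ref{lem:compare}(a) with $\theta=0$ gives $(\bar m-h_2)\bar m_z<0$ for $t<T$ in both cases. So $\Lambda<0$, and Lemma~\ref{lem:weak} gives $\Gamma<0$ for small $\theta>0$.
\end{proof}

The next theorem needs neither monotone risk aversion nor weak herding.

\begin{theorem}\label{thm:iff}
Suppose that $\tau_\phi$ and $\tau_\psi$ have limits at $-\infty$. Fix $r,v,\sigma,T,\rho,\gamma_1$ and any $\theta>0$. Then $\CC(0)\geqslant0$ for all $\alpha_2,\beta_2\in(0,\infty)$ and all $x_1\in\R$ if and only if $\mathsf{H}_1$ is exponential.
\end{theorem}

\begin{proof}
If $\mathsf{H}_1$ is exponential, then $\bar m_z=0$ and $S\geqslant0$.

Conversely, choose the leader with $1/\alpha_2=\tau_\phi(-\infty)$ and $1/\beta_2=\tau_\psi(-\infty)$. By \eqref{eq:mbar}, $\bar m(t,z)\to h_2(t)$ as $z\to+\infty$. The rational pair is admissible in \eqref{eq:problem}, so
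\[
0\leqslant V_0(x_1)-V_\theta(x_1)\leqslant\theta D(\bar I_1)=\frac{\theta\lambda^2}2\E\int_\T\kappa\big(\bar m(t,\bar Z)-h_2\big)^2\dif t.
\]
As $x_1\to-\infty$, we have $z_0\to+\infty$, and the right side tends to zero by bounded convergence.

Suppose that $\CC(0)\geqslant0$ for all $x_1$. Then $z_\theta\geqslant z_0$ for all $x_1$, and Theorem~\ref{thm:optimal} gives $(V_0-V_\theta)'\leqslant0$. A nonnegative, nonincreasing function with limit zero at $-\infty$ vanishes. Thus $V_\theta=V_0$.

It follows that $D(I_1^*)=0$ and that $(I_1^*,C_1^*)$ maximizes $\bar J$. By uniqueness $I_1^*=\bar I_1$, so $\bar m(t,\bar Z(t))=h_2(t)$ almost everywhere. Since $\bar m$ is continuous and $\bar Z(t)$ has full support for $t>0$, we get $\bar m\equiv h_2$. Equation \eqref{eq:pde} for $\theta=0$ then gives $\mu\equiv1/\alpha_2$ and $\nu\equiv a/\beta_2$. Hence both risk tolerances are constant.
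\end{proof}

\subsection{The Crowding-Out Consumption over Time}
In the rest of Section~\ref{sec:effect}, $\mathsf{H}_1$ is exponential. Then $\bar m=h_1$, $F(z)=-z/\alpha_1$ and
\[
\beta_1G(t,z)=\ln\gamma_1-rT+(1-\rho)rt-z.
\]
Hence $\beta_1\CC(t)=\E[Z(t)-\bar Z(t)]$. By \eqref{eq:Z}, \eqref{eq:Gamma} and \eqref{eq:signs},
\begin{equation}
\CC(t)=\frac1{2\beta_1h_1(0)}\E^\Q\int_\T h_1(q-\lambda)^2\dif s+\frac1{2\beta_1}\E\int_0^t(\lambda^2-q^2)\dif s,
\label{eq:profile}
\end{equation}
where $q=q(s,Z(s))$. The second term is a change in precautionary saving. It has no counterpart when consumption is deterministic.

\begin{theorem}\label{thm:time}
Let $\mathsf{H}_1$ be exponential, with $h_1\not\equiv h_2$. For every $\theta>0$ and $x_1\in\R$, we have $\CC(0)>0$, and the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $h_2\leqslant h_1$ on $\T$, in particular if the leader is more cautious, then $\CC$ is positive and strictly increasing on $\T$.
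\item If $h_2\geqslant h_1$ on $\T$, then
\begin{equation}
\int_\T a(t)\CC(t)\dif t+\frac{\beta_1}{\alpha_1}\CC(T)<0,
\label{eq:negative}
\end{equation}
so $\CC$ is negative on an interval of positive length.
\item If the leader is bolder, then $\CC$ is strictly decreasing. There is a unique $t^*\in(0,T)$ such that $\CC>0$ on $[0,t^*)$ and $\CC<0$ on $(t^*,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $S=h_1(q-\lambda)^2/2\geqslant0$. Suppose that $\Gamma=0$. Then $S(t,Z)=0$ almost everywhere, so $m(t,Z)=h_2$ by \eqref{eq:gap}. The stochastic integral in \eqref{eq:path} also vanishes, so $m(t,Z)=h_1$ almost everywhere. This contradicts $h_1\not\equiv h_2$. Hence $\CC(0)>0$.

(a) Lemma~\ref{lem:compare}(b) gives $m>h_1\geqslant h_2$ for $t<T$. So $0<q<\lambda$, and the claim follows from \eqref{eq:profile}.

(b) Lemma~\ref{lem:compare}(b) and \eqref{eq:gap} give $\pi^*>\lambda h_1$ for $t<T$. By \eqref{eq:W}, every admissible pair satisfies
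\[
\E\Big[W(T)+\int_\T aC_1\dif t\Big]=a(0)x_1+\lambda\E\int_\T\pi\dif t.
\]
Subtract this identity for the optimal pair from the one for the rational pair. The terminal funds differ by $(Z(T)-\bar Z(T))/\alpha_1$, whose mean is $\beta_1\CC(T)/\alpha_1$. So the left side of \eqref{eq:negative} equals $\lambda\E\int_\T(\lambda h_1-\pi^*)\dif t<0$. The last assertion follows because $\CC$ is continuous.

(c) Lemma~\ref{lem:compare}(a) gives $q>\lambda$ for $t<T$, so $\CC$ is strictly decreasing by \eqref{eq:profile}. A bolder leader has $h_2\geqslant h_1$, so (b) forces $\CC(T)<0$. Since $\CC(0)>0$, there is exactly one zero.
\end{proof}

Thus the gap in expected consumption need not keep its size or its sign. The constant gap of \cite{wz} does persist for the \textit{certainty equivalent}
\[
\mathrm{CE}[\xi]:=-\beta_1^{-1}\ln\E\e^{-\beta_1\xi}.
\]
The reason is the familiar proportionality between an exponential utility and its derivative.

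\begin{theorem}\label{thm:ce}
Let $\mathsf{H}_1$ be exponential. Let $\mathcal{K}$ be any set of admissible pairs that is closed under adding bounded measurable deterministic functions to $C_1$. Let $P$ be any real functional of $I_1$ alone. Suppose that $(I,C)$ maximizes $\bar J-P$ over $\mathcal{K}$ and that $(I^\circ,C^\circ)$ maximizes $\bar J$ over $\mathcal{K}$, both with finite values. Then, for almost every $t$,
\[
\mathrm{CE}[C^\circ(t)]-\mathrm{CE}[C(t)]=\frac1{\beta_1}\ln\frac{\bar J(I,C)}{\bar J(I^\circ,C^\circ)}\geqslant0.
\]
\end{theorem}

\begin{proof}
Let $\eta=\E\e^{-\alpha_1X_1(T)}$ under $(I,C)$. For bounded deterministic $c$,
\[
\bar J(I,C+\varepsilon c)=-\frac\eta{\alpha_1}\exp\Big(\varepsilon\alpha_1\int_\T ac\dif t\Big)-\frac{\gamma_1}{\beta_1}\int_\T\e^{-\rho rt-\varepsilon\beta_1c(t)}\,\E\e^{-\beta_1C(t)}\dif t.
\]
The penalty does not depend on $\varepsilon$, so the derivative at $\varepsilon=0$ vanishes for every $c$. Hence $\gamma_1\e^{-\rho rt}\E\e^{-\beta_1C(t)}=a(t)\eta$ for almost every $t$. This gives
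\[
\mathrm{CE}[C(t)]=G(t,\ln\eta),\qquad\bar J(I,C)=-\eta h_1(0).
\]
The same two identities hold for $(I^\circ,C^\circ)$ with its own $\eta$. The claim follows because $\bar J(I,C)\leqslant\bar J(I^\circ,C^\circ)<0$.
\end{proof}

The theorem covers restricted information, random leaders and nonquadratic penalties. In problem \eqref{eq:problem}, its constant is $\CC(0)$.

To recover \cite[Theorem 3]{wz}, let $\mathcal{K}$ consist of the deterministic pairs. Then $X_1(T)$ is Gaussian. Substituting $C=G(t,\ln\eta)$ into the definition of $\eta$ gives
\[
h_1(0)\ln\eta=k+\frac{\alpha_1}2\int_\T\Big(\pi-\frac\lambda{\alpha_1}\Big)^2\dif t,
\]
where $k$ does not depend on the decisions. The rational choice in this class is $\pi=\lambda/\alpha_1$. The gap is therefore $\frac{\alpha_1\sigma^2}{2\beta_1h_1(0)}\int_\T a^2(I-I^\circ)^2\dif t$, which is the formula of \cite{wz}.

\subsection{The Influence of the Herd Coefficient and the Initial Fund}
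\begin{theorem}\label{thm:param}
Let $\mathsf{H}_1$ be exponential, with $h_1\not\equiv h_2$ and $\theta>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\CC(0)$ is strictly increasing in $\theta$ and in $x_1$.
\item As $\theta\to\infty$, $\CC(t)=\tilde\CC(t)+O(1/\theta)$ uniformly on $\T$, where
\begin{equation}
\tilde\CC(t)=\frac{\lambda^2}{2\beta_1}\Big[\frac1{h_1(0)}\int_\T\frac{(h_2-h_1)^2}{h_1}\dif s+\int_0^t\Big(1-\frac{h_2^2}{h_1^2}\Big)\dif s\Big].
\label{eq:strong}
\end{equation}
In particular, $\tilde\CC(0)$ is the least upper bound of $\CC(0)$ over $\theta$.
\item As $\theta\to0$, $\CC(0)=O(\theta^2)$, while uniformly on $\T$,
\begin{equation}
\CC(t)=\frac{\theta\lambda^2\e^{-z_0}}{\beta_1}\int_0^t\kappa(s)\big(h_1(s)-h_2(s)\big)\e^{\lambda^2s}\dif s+O(\theta^2).
\label{eq:weak}
\end{equation}
For a bolder leader, the reversal time satisfies $t^*=O(\theta)$.
\end{enumerate}
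\end{theorem}

\begin{proof}
(a) Here $\mu$ and $\nu$ do not depend on $z$, and $\hat q$ depends on $(z,\theta)$ only through $z-\ln\theta$. Let the superscript $(1)$ refer to $\theta=1$. We may take $m(t,z)=m^{(1)}(t,z-\ln\theta)$, and then \eqref{eq:w} gives $f(0,z)=f^{(1)}(0,z-\ln\theta)$. Since $z_\theta=z_0+\Gamma/h_1(0)$,
\[
\Gamma=f^{(1)}\big(0,\;z_0-\ln\theta+\Gamma/h_1(0)\big).
\]
By Lemma~\ref{lem:compare}(b), $f^{(1)}_z(0,\cdot)=h_1(0)-m^{(1)}(0,\cdot)<0$. So $\Gamma$ is strictly decreasing in $z_0-\ln\theta$. Now use $\CC(0)=\Gamma/(\beta_1h_1(0))$ and the fact that $z_0$ strictly decreases with $x_1$.

(b) We have $1-\omega\leqslant K\e^z/\theta$ with $K$ independent of $\theta$. For $\theta=1$, $R$ is thus at most a constant multiple of $\e^z$. For large $N$, the function $u=\e^{z+N(T-t)}-(m^{(1)}-h_1)$ therefore satisfies
\[
\LL u=\big(\tfrac12q^2+b-N\big)\e^{z+N(T-t)}+R\leqslant0.
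\]
It is bounded below and positive at $T$, so $u\geqslant0$ by (F2). After the shift in (a), $0\leqslant m-h_1\leqslant\e^{NT}\e^z/\theta$. Hence $|q-\lambda h_2/h_1|\leqslant K'\e^z/\theta$, with $K'$ independent of $\theta$. By Lemma~\ref{lem:weak} and H\"older's inequality, $\E Y(t)$ and $\E^\Q Y(t)$ are bounded uniformly in $\theta$ and $t$. Substitution into \eqref{eq:profile} gives \eqref{eq:strong}. The last claim follows from (a).

(c) By Lemma~\ref{lem:weak}, the first term of \eqref{eq:profile} is $O(\theta^2)$, and the second is $-\theta\lambda\beta_1^{-1}\int_0^t\E\delta(s)\dif s+O(\theta^2)$. Since $\E[1/\bar Y(s)]=\e^{-z_0+\lambda^2s}$, this gives \eqref{eq:weak}. For a bolder leader, $h_2>h_1$ on $[0,T)$. So $\CC(t)\leqslant-c\theta t+K\theta^2$ on $[0,T/2]$ for some $c>0$, and $t^*=O(\theta)$.
\end{proof}

\section{A Worked Example}
\label{sec:example}
Consider an exponential follower with $h_2=ch_1$ for a constant $c$. Put $\bar t=\int_\T h_1\dif s/h_1(0)$, which is less than $T$. The strong-herding limit \eqref{eq:strong} becomes
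\[
\tilde\CC(t)=\frac{\lambda^2}{2\beta_1}\big[(c-1)^2\,\bar t+(1-c^2)\,t\big].
\]
The preference parameters used in \cite{wz} are $\alpha_1=\beta_1=0.2$ and $\alpha_2=\beta_2=0.4$, so $c=1/2$. Then $\tilde\CC(t)$ is a positive multiple of $\bar t+3t$, and the loss more than quadruples over the horizon. If the two households exchange preferences, then $c=2$ and $\tilde\CC(t)$ is a positive multiple of $\bar t-3t$. Strong herding then raises expected consumption during more than two thirds of the horizon, for all $r$, $v$ and $\sigma$.

For a non-exponential follower, take $\phi(x)=\psi(x)=-\e^{-0.1x}-\e^{-0.2x}$. Assumption A holds, and the risk tolerance increases from $5$ to $10$. The leader with $\alpha_2=\beta_2=0.4$ is more cautious. By Theorem~\ref{thm:sign}(b), for each initial fund, sufficiently weak herding on this leader raises initial consumption.

\section{Conclusion}
\label{sec:conclusion}
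In this work, we studied how herding on an exponential leader affects consumption when decisions are adapted. Under Assumption A, and with risk tolerances that have limits at $-\infty$, initial crowding-out holds for all leaders and funds exactly when the follower is exponential. For such a follower, herding lowers certainty-equivalent consumption by a constant. The loss in expected consumption grows under a more cautious leader and turns into a gain under a bolder one. This gain does not improve the household's utility from fund and consumption, since herding cannot raise $\bar J$.

Our results do not cover sign constraints on consumption, or power and logarithmic utilities. We describe the effect after time $0$ only for exponential followers. When $h_2-h_1$ changes sign, we have explicit profiles only for weak and strong herding. We have not tested the predictions on data.

\end{document}
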